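# The Normalized Information Distance for Clusterings Comparison: A Case-Free Proof of the Metric Property

Claude

*Autonomous unpublished manuscript*

## Abstract

The normalized information distance (NID) is the measure that Vinh, Epps and Bailey (2010) recommend for comparing clusterings, and the central theorem behind their recommendation is that it is a metric. The proofs known to us either distinguish cases according to the sizes of the three objects involved, or first establish an unnormalized metric and then show that normalization preserves it. In this paper we show that neither step is needed: the triangle inequality follows in one line from one consequence of the chain rule. The same consequence gives the metric property of the normalized variation of information (NVI). The proof also shows exactly when the triangle inequality for the NID is an equality.

**Keywords:** clustering comparison, mutual information, normalized information distance, triangle inequality

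## 1. Introduction

A distance between clusterings is easiest to use when it has a fixed range and obeys the triangle inequality. The variation of information (Meilă, 2007) is a metric, but its range grows with the data. Dividing the mutual information by an upper bound fixes the range, but the resulting distance often fails to be a metric. Vinh et al. (2010) examined five such normalizations and showed that exactly two give metrics: the NID (their Theorem 4), which is their measure of choice, and the NVI (their Theorem 3).

The NID is the more awkward of the two, because its denominator is a maximum. Vinh et al. resolve the maxima by considering three orderings of the entropies. They then split the last ordering again, according to whether a certain fraction exceeds 1. Our contributions are as follows:

1. We prove that the NID is a metric without resolving the maxima. The proof has no case analysis on the entropies, no auxiliary metric and no lemma on fractions.

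2. We obtain the metric property of the NVI from the same inequality.

3. We read off from the first proof the triples for which the triangle inequality is tight.

The two metric theorems are known, and it is the simpler argument that we offer. The results are stated in Section 3, compared with earlier proofs in Section 4, and proved in the Appendix.

## 2. A Brief Review of Information Theoretic Measures

A clustering is a partition of a finite, nonempty set of data items. We identify a clustering $X$ with the random variable that gives the cluster of a uniformly chosen item. Writing $H$ for Shannon entropy, the conditional entropy, mutual information and conditional mutual information are

$$H(X|Y)=H(X,Y)-H(Y),\qquad I(X;Y)=H(X)-H(X|Y),$$

$$I(X;Z|Y)=H(Z|Y)-H(Z|X,Y).$$

Both informations are symmetric about the semicolon. We use two textbook facts (Cover and Thomas, 1991, Chapter 2).

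- *Chain rule*: $I(X;Y,Z)=I(X;Y)+I(X;Z|Y)=I(X;Z)+I(X;Y|Z)$.

- *Non-negativity*: all the quantities above are non-negative. Moreover, $H(X|Y)=0$ exactly when $X$ is a function of $Y$, and a (conditional) mutual information vanishes exactly under (conditional) independence.

Let $m(X,Y)=\max\{H(X),H(Y)\}$. The NID and the NVI are, respectively,

$$d_{max}(X,Y)=1-\frac{I(X;Y)}{m(X,Y)}=\frac{\max\{H(X|Y),H(Y|X)\}}{m(X,Y)}, \tag{1}$$

$$d_{joint}(X,Y)=1-\frac{I(X;Y)}{H(X,Y)}=\frac{\mathrm{VI}(X,Y)}{H(X,Y)}, \tag{2}$$

where $\mathrm{VI}(X,Y)=H(X|Y)+H(Y|X)=H(X,Y)-I(X;Y)$ is the variation of information. The denominators vanish only when $X$ and $Y$ both consist of a single cluster, and both distances are then defined to be 0.

## 3. The Normalized Distances and Their Properties

Our main concern is the following result.

**Theorem 1** *The NID, $d_{max}$, is a metric with values in $[0,1]$.*

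The proof (see Appendix) rests on the inequality

$$I(X;Z)\le I(X;Y)+H(Z|Y). \tag{3}$$

In communication terms, a receiver who holds $Y$ needs $H(Z|Y)$ more bits to obtain $Z$, so $Z$ can reveal at most that many more bits about $X$ than $Y$ does. Now write the triangle inequality as

$$1-d_{max}(X,Z)\le\bigl(1-d_{max}(X,Y)\bigr)+d_{max}(Z,Y).$$

This matches (3) term by term, and the only obstacle is that the three terms have different denominators. However, if the endpoints are named so that $H(X)\ge H(Y)$, then the denominator on the left, $m(X,Z)$, is the largest of the three *whatever the value of $H(Z)$*. The difference between the denominators therefore works in our favour, and no cases arise.

With another common denominator, (3) also gives the companion result.

**Theorem 2** *The NVI, $d_{joint}$, is a metric with values in $[0,1]$.*

Since the proof of Theorem 1 is a single chain, we can also see when it is tight.

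**Corollary 1** *For pairwise distinct clusterings, $d_{max}(X,Y)=d_{max}(X,Z)+d_{max}(Z,Y)$ if and only if both of the following hold:*

*(i) $Z$ is a function of $(X,Y)$, and $X$ and $Y$ are independent given $Z$;*

*(ii) $H(Z)\ge m(X,Y)$, and if this inequality is strict then $X$ and $Y$ are independent.*

For example, place four items in a $2\times2$ grid and let $X$, $Y$ and $Z$ be the clusterings into rows, columns and singletons. The equality then reads $1=\frac12+\frac12$.

All three results hold, with the same proofs, for discrete random variables of finite entropy on a common probability space. In that setting two variables are identified when each is almost surely a function of the other.

## 4. Related Work

For random variables, Theorem 2 goes back to Rajski (1961) and Theorem 1 to Horibe (1985). Li et al. (2004) proved the Kolmogorov complexity analogue of Theorem 1. Kraskov et al. (2003) adapted their case analysis to Shannon entropy, and Vinh et al. (2010) repaired an error in that adaptation.[^1] General criteria for a normalized distance to be a metric are given by Coeurjolly et al. (2006) and Chen et al. (2009).

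Inequality (3) is not new. It appears in Lemma 9 of Coeurjolly et al., and it is a rearrangement of the inequality $H(X|Y)\le H(X|Z)+H(Z|Y)$ used by Vinh et al. Every proof in Table 1 starts from this inequality or its analogue, so the table compares the work that remains afterwards.[^2]

| Proof | Setting | Branches | Intermediate results |
|---|---|---|---|
| Vinh et al. (2010) | entropy | 4 | effect of adding a constant to both parts of a fraction |
| Li et al. (2004), Claim V.5 | strings | 3 | the same |
| Lins et al. (2015), Theorem 1 | common subelements | 2 | none |
| Kjos-Hanssen (2021), Lemmas 5 and 8, Theorem 12 | finite sets | 1 | the unnormalized distance is a metric; a normalization lemma |
| This paper | entropy | 1 | none |

Table 1: Proofs of the triangle inequality under normalization by the maximum. Degenerate cases and cases settled by symmetry are not counted.

The closest argument is that of Lins et al. (2015), who generalize the graph distance of Bunke and Shearer (1998). They multiply through by the largest of the three sizes, and make one calculation when the middle object is the largest and another when an endpoint is. When $H(X)$ is the largest entropy, our chain is a condensed form of the latter calculation. What we add is that, if $H(Z|Y)$ is kept as one term and $m(X,Z)$ is left unresolved, the same chain covers every triple. A split on whether the middle object is the largest is still made in a recent proof of the analogue for longest common subsequences (arXiv:2612.15238, Proposition 11.1).

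Kjos-Hanssen (2021), following Sra (2015), avoids cases by a longer route. In terms of entropy, one first proves that $D=m-I$ is a metric. One then inserts its triangle inequality into the increasing function $t\mapsto t/(I(X;Y)+t)$, splits the resulting fraction in two, and bounds each denominator using $I(X;Z)\le I(X;Y)+D(Y,Z)$ or its mirror image. Our proof shows that one use of this last bound suffices by itself.

For Theorem 2, short proofs were already available, including that of Vinh et al. Our choice of denominator is modelled on Gilbert's (1972) proof for the Jaccard distance, which measures everything against the union of the three sets.

## 5. Conclusion

We have shown that the triangle inequality for the NID is the elementary bound (3) read on the scale $\max\{H(X),H(Z)\}$. This removes both the case analysis and the detour through an unnormalized metric, and it exposes the conditions for equality. On another scale, the same bound gives the triangle inequality for the NVI.

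## Appendix A. Proofs

Both distances are symmetric, and by (1) and (2) they lie in $[0,1]$. They vanish exactly when $H(X|Y)=H(Y|X)=0$, that is, when $X$ and $Y$ are the same partition. It remains to prove $d(X,Y)\le d(X,Z)+d(Z,Y)$ for each distance $d$. This is immediate if two of the clusterings coincide, so we take them pairwise distinct, which makes all denominators positive.

**Proof (Theorem 1)** The chain rule and non-negativity give (3):

$$I(X;Z)\le I(X;Y,Z)=I(X;Y)+I(X;Z|Y)\le I(X;Y)+H(Z|Y).$$

Write $d=d_{max}$ and $M=m(X,Z)$. By symmetry we may assume $H(X)\ge H(Y)$, so that $m(X,Y)\le M$ and $m(Z,Y)\le M$. Then (1) and (3) give

$$\bigl(1-d(X,Z)\bigr)M=I(X;Z)\le I(X;Y)+H(Z|Y)\le\bigl(1-d(X,Y)\bigr)M+d(Z,Y)\,M. \tag{4}$$

Cancelling $M$ yields $d(X,Y)\le d(X,Z)+d(Z,Y)$. ■

**Proof (Theorem 2)** Write $d=d_{joint}$ and $L=H(X,Z)+H(Y|Z)$. Since $L=H(X,Y,Z)+I(X;Y|Z)$, it is at least the joint entropy of each of the three pairs. By (3) and then (2),

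$$\begin{aligned}
L&=\mathrm{VI}(X,Z)+I(X;Z)+H(Y|Z)\\
&\le \mathrm{VI}(X,Z)+I(X;Y)+\mathrm{VI}(Z,Y)\\
&\le d(X,Z)\,L+\bigl(1-d(X,Y)\bigr)L+d(Z,Y)\,L.
\end{aligned}$$

Cancelling $L$ yields the triangle inequality. ■

**Proof (Corollary 1)** The statement is symmetric in $X$ and $Y$, so we keep the assumption and notation of the proof of Theorem 1. Equality holds exactly when both inequalities in (4) are tight.

By the chain rule, the gap in the first is $I(X;Y|Z)+H(Z|X,Y)$, which vanishes exactly under (i). The second is the sum of the two bounds

$$H(Z|Y)\le d(Z,Y)\,m(Z,Y)\le d(Z,Y)\,M,$$

$$I(X;Y)=\bigl(1-d(X,Y)\bigr)m(X,Y)\le\bigl(1-d(X,Y)\bigr)M.$$

We have $d(Z,Y)\,m(Z,Y)-H(Z|Y)=m(Z,Y)-H(Z)$ and $d(Z,Y)>0$. Hence the bound on $H(Z|Y)$ is tight exactly when $H(Z)=m(Z,Y)=M$, that is, when $H(Z)\ge m(X,Y)$. Given this, the bound on $I(X;Y)$ is tight exactly when $m(X,Y)=H(Z)$ or $I(X;Y)=0$. Together these conditions are (ii). ■

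## References

H. Bunke and K. Shearer. A graph distance metric based on the maximal common subgraph. *Pattern Recognition Letters*, 19(3–4):255–259, 1998.

S. Chen, B. Ma, and K. Zhang. On the similarity metric and the distance metric. *Theoretical Computer Science*, 410(24–25):2365–2376, 2009.

J.-F. Coeurjolly, R. Drouilhet, and J.-F. Robineau. Normalized information-based divergences. arXiv:math/0604246, 2006.

T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 1991.

G. Gilbert. Distance between sets. *Nature*, 239(5368):174, 1972.

Y. Horibe. Entropy and correlation. *IEEE Transactions on Systems, Man, and Cybernetics*, 15(5):641–642, 1985.

B. Kjos-Hanssen. Interpolating between the Jaccard distance and an analogue of the normalized information distance. arXiv:2111.02498, 2021.

A. Kraskov, H. Stögbauer, R. G. Andrzejak, and P. Grassberger. Hierarchical clustering based on mutual information. arXiv:q-bio/0311039, 2003.

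M. Li, X. Chen, X. Li, B. Ma, and P. Vitányi. The similarity metric. *IEEE Transactions on Information Theory*, 50(12):3250–3264, 2004. Numbering as in arXiv:cs/0111054.

L. Lins, N. Ferreira, J. Freire, and C. Silva. Maximum common subelement metrics and its applications to graphs. arXiv:1501.06774, 2015.

M. Meilă. Comparing clusterings—an information based distance. *Journal of Multivariate Analysis*, 98(5):873–895, 2007.

*On (non-) equivalence of variants of $\bar f$-distance for invariant measures*. Preprint, arXiv:2612.15238, 2026.

C. Rajski. A metric space of discrete probability distributions. *Information and Control*, 4(4):371–377, 1961.

S. Sra. Answer to "Is the Jaccard distance a distance?" MathOverflow, `https://mathoverflow.net/q/210750`, 2015.

N. X. Vinh, J. Epps, and J. Bailey. Information theoretic measures for clusterings comparison: Variants, properties, normalization and correction for chance. *Journal of Machine Learning Research*, 11:2837–2854, 2010.

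[^1]: In the appendix of Vinh et al., the proof for the NID is labelled Theorem 3 and the proof for the NVI is labelled Theorem 4, the reverse of their main text.

[^2]: The table lists only proofs that we have examined in full. We were not able to do this for Horibe's proof or for the general criteria of Coeurjolly et al. and Chen et al.
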